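# The Extrema Quadratic Variation: Exact Limit, Sharp Error and a Correction of Order ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the diffusion coefficient of a homogenized equation from the local extrema of the slow variable, without knowing the scale separation $\epsilon$. Manikas and Papavasiliou stated that the sum of squared increments between extrema is asymptotically unbiased for reversible fast dynamics, and observed numerically an $L_2$-error of order $\epsilon$. We find the exact limit and show that their statement holds if and only if the solution of the Poisson problem is constant where the slow velocity changes sign. In that case we prove a central limit theorem and the sharp error bound $\epsilon+\sqrt\delta/\epsilon$ at sampling step $\delta$. We also construct a tuning-free correction which, under a spectral gap, is asymptotically unbiased in every dimension. Its error is $\mathcal O(\epsilon)$, with no logarithm, whenever the fast variable is scalar and the slow velocity changes sign at finitely many of its values. Finally, we obtain the rate $\epsilon$ for a class of fully coupled systems with drift.

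## 1. Introduction

Models with a fast and a slow time scale are common in molecular dynamics, climate science and finance. When the scales are well separated, the slow variable is close in law to a diffusion, and one would like to fit this simpler model. The data, however, come from the multiscale system. If the slow variable has bounded variation, its quadratic variation vanishes and says nothing about the limiting diffusion coefficient $\sigma^2$.

The classical remedy is subsampling [14]. For the Ornstein–Uhlenbeck (OU) model its best error is of order $\epsilon^{2/3}$, and reaching it requires knowledge of $\epsilon$ [12]. Later work uses filtered data [3], selects the step from the lengths of monotone runs [8], or treats long-memory fast processes [1]. One can also regard $\sigma^2$ as the long-run variance of a time series of length $\epsilon^{-2}$. For exponentially decaying correlations, flat-top lag windows then give the rate $\epsilon\sqrt{\log(1/\epsilon)}$ [15]. Regenerative estimators avoid the logarithm [4], but they need observable regeneration times, and here the fast variable is hidden.

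Local extrema were first used by Papavasiliou [12], who obtained an error of order $\epsilon$ for the continuously observed OU model. Manikas and Papavasiliou [9] introduced the Extrema Quadratic Variation (ExtQV) for discrete data. Their main result, Theorem 4.2 of the arXiv version, asserts that for reversible fast dynamics its mean tends to $\sigma^2$ as the number of observations $n\to\infty$ and then $\epsilon\to0$. Their stated goal, an error of order $\epsilon$ as $n\to\infty$, is supported there only by simulations.

In this paper we show that this theorem needs an additional condition, and we identify the condition exactly. It already fails for a sum of two OU processes. Where it holds, we prove the rate $\epsilon$ and quantify the effect of sampling. Where it fails, we correct the estimator. For scalar fast dynamics the correction reaches the rate $\epsilon$, although the extrema need not be regeneration times. In higher dimension our general bound for it is $\epsilon\log^4(1/\epsilon)$, which is weaker than the lag-window rate and which we do not claim is optimal. We also remove the restriction of [9] to a constant diffusion coefficient.

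Several ideas are borrowed. Extrema separated by a minimal time appear as a proof device in [12]. Our correction is a regularised Shanks extrapolation [18], in the spirit of [17]. Its analysis uses the commutation of filters from the adaptive filtering theory of Nemirovski and his coauthors (see [5]). The term $\sqrt\delta/\epsilon$ is an overshoot effect of the kind studied by Siegmund [19].

Section 2 defines the model and the estimators and proves the basic estimates. Section 3 treats the OU model. Section 4 contains the main theorem, and Section 5 the extension to coupled systems. Section 6 gives counterexamples and a comparison with the simulations of [9].

## 2. Setting

Consider the system
$$
dx^\epsilon_t=\frac1\epsilon f(y^\epsilon_t)\,dt,\qquad dy^\epsilon_t=\frac1{\epsilon^2}g(y^\epsilon_t)\,dt+\frac1\epsilon\beta(y^\epsilon_t)\,dV_t, \tag{1}
$$
where $x^\epsilon$ is real, $y^\epsilon$ lies in $\mathbb R^d$ or the torus $\mathbb T^d$, and $V$ is a $d$-dimensional Brownian motion. We observe $x^\epsilon_{i\delta}$ for $0\le i\le n$, with $\delta=1/n$. Let $Y$ be the fast process for $\epsilon=1$, with generator $\mathcal L$ and semigroup $P_t$. The following assumption is in force throughout Sections 2–4.

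**Assumption 2.1.**

1. $g$ and $\beta$ are smooth, $\beta(y)$ is invertible, and $Y$ does not explode.
2. $Y$ is stationary with a smooth positive density $\rho$, and $\mathcal L$ on $C_c^\infty$ is essentially self-adjoint in $L_2(\rho)$.
3. $f\in C^2\cap L_2(\rho)$ is centred, and $f\ne0$ almost everywhere.
4. The Poisson problem $\mathcal L\Phi=-f$ has a solution in the $L_2(\rho)$-domain of $\mathcal L$.

This is the framework of [9], with smoothness and non-degeneracy added. The process $Y$ is reversible, $\Phi$ is $C^2$ by elliptic regularity, and $\sigma^2=2\langle f,\Phi\rangle$ in the inner product of $L_2(\rho)$. For rates we also need the following.

**Assumption 2.2.** There is $\lambda>0$ such that $\|P_t\phi\|_2\le e^{-\lambda t}\|\phi\|_2$ for all centred $\phi$, and $f\in L_p(\rho)$ for all $p<\infty$.

### The estimators

Let $x$ be the piecewise linear interpolation of the data, $\dot x$ its right derivative and $\mathrm{TV}$ its total variation. For $r>0$ put
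$$
\tau(s)=\inf\{t>s:\dot x_s\dot x_t<0\},\qquad \theta_0=\tau,\qquad \theta_{k+1}(s)=\tau(\theta_k(s)+r). \tag{2}
$$
Thus $\theta_0(s)$ is the first extremum after $s$, and each further step waits a time $r$ and then moves to the next extremum. Times not reached by $1$ are set to $\infty$.

**Definition 2.3.** For $k\ge0$ let
$$
D_{n,k}(r)=2\int_0^1\big(x_{\theta_k(s)\wedge1}-x_s\big)\,dx_s .
$$
The ExtQV is $D_n=D_{n,0}$, the sum of squared increments over the maximal intervals of monotonicity. Note that $D_n\le \mathrm{TV}^2$.

For sequences indexed by $\{0,1,\dots\}$, with $q$ finitely supported, write
$$
(q\star e)_k=\sum_jq_je_{j+k},\qquad \|q\|=\sum_j(j+1)^2|q_j|,\qquad |e|_*=\sup_k\frac{|e_k|}{(k+1)^2}.
$$
Then $|q\star e|_*\le\|q\|\,|e|_*$. We call $q$ a *filter* if $\sum_jq_j=1$.

**Definition 2.4.** Let $\hat r$ be the largest number $2^{-j}$ not exceeding $D_n/\mathrm{TV}^2$. Put $\alpha=D_n\sqrt{\hat r}$ and $\hat s_k=D_{n,k}(\hat r)$. Minimise
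$$
|q\star\hat s-v|_*+\alpha\|q\| \tag{3}
$$
over filters $q$ and constants $v\in[0,\mathrm{TV}^2]$. The *corrected ExtQV* $\hat\sigma_n^2$ is the smallest minimising $v$.

The sequence $\hat s_k$ is constant for $k\ge1/\hat r$. Weights beyond that index can be moved onto it without increasing (3), so (3) is a finite linear program. It uses nothing but the data.

### Basic estimates

We work on the fast time scale, with $Y$ extended to a stationary process on the whole line. Set
$$
T=\epsilon^{-2},\quad h=\delta/\epsilon^2,\quad U_t=f(Y_t),\quad I_t=\int_0^tU_s\,ds,\quad \xi_i=I_{ih}-I_{(i-1)h}.
$$
Let $U^h=\xi_i/h$ on $[(i-1)h,ih)$, and let $U^0=U$. Define $\tau^h$ and $\theta^h_k$ by (2), with $U^h$ in place of $\dot x$ and no time limit. We abbreviate $\tau^0(0)$ to $\tau$. Then
$$
D_{n,k}(\epsilon^2r)=\frac2T\int_0^TU^h_s\int_s^{\theta_k^h(s)\wedge T}U_t^h\,dt\,ds. \tag{4}
$$
For $h=0$ and $k=0$ the right side defines $D_\infty$. Constants $c,C$ may depend on the model and on the parameters $p,R$ below, but not on $\epsilon\le1$, $h$ or $k$.

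**Lemma 2.5.** *Almost surely no $\xi_i$ vanishes. For fixed $s,k,r$, almost surely $\theta_k^h(s')\to\theta^0_k(s)$ as $(s',h)\to(s,0)$. Moreover, $D_n\to D_\infty$ almost surely.*

*Proof.* After localisation, the Malliavin derivative of $I_t$ at time $s$ is $\big(\int_s^t\nabla f(Y_u)^*J_u\,du\big)J_s^{-1}\beta(Y_s)$, where $J$ is the Jacobian of the flow. It vanishes almost surely on $\{I_t=0\}$ [11, Proposition 1.3.16]. On this event, therefore, $\nabla f(Y)=0$ on $[0,t]$. The Hessian of $f$ vanishes almost everywhere on $\{\nabla f=0\}$, so Itô's formula makes $U$ constant on $[0,t]$. This forces $U_0=0$, which has probability zero.

Suppose $U_s>0$; the negative case is symmetric. Then $U\ge0$ from slightly before $s$ until $\tau^0(s)$, and $U<0$ on intervals arbitrarily soon after $\tau^0(s)$. Hence $\tau^h(s')\to\tau^0(s)$. By the strong Markov property and the existence of transition densities, $U\neq0$ almost surely at each finite time $\theta_j^0(s)+r$, so we may induct on $k$. Dominated convergence in (4) gives the last claim. ∎

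In the rest of this section Assumption 2.2 holds.

**Lemma 2.6.** *There is $h_0\in(0,1)$ such that, for $0\le h\le h_0$ and $r\le R$,*
$$
\mathbb P\big(\theta_k^h(s)-s>t\big)\le e^{C(k+1)-ct}.
$$

*Proof.* Let $G_u$ be the event that $(u,u+1)$ contains two intervals of length $3h_0$, one where $U>0$ and one where $U<0$. For small $h_0$ it has positive probability. On $G_u$, the function $U^h$ takes both signs in $(u,u+1)$.

The operator $S\phi(y)=\mathbb E_y[e^{-\mathbf 1_{G_0}}\phi(Y_1)]$ is a contraction of $L_2(\rho)$ with $\langle1,S1\rangle<1$. For large $b$, the operator norm $\vartheta$ of $P_bSP_b$ is at most $\langle1,S1\rangle+2e^{-\lambda b}<1$. If $N_m$ counts the $j\in\{0,\dots,m-1\}$ for which $G_{s+j(2b+1)}$ occurs, then
$$
\mathbb Ee^{-N_m}=\langle1,(P_bSP_b)^m1\rangle\le\vartheta^m .
$$

The interval $[s,\theta_k^h(s))$ consists of $k+1$ intervals without sign change, separated by $k$ gaps of length $r$. Each counted window inside it meets a gap. So $\theta_k^h(s)-s\ge m(2b+1)$ implies $N_m\le(R+2)k$. Markov's inequality concludes the proof. ∎

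The process $M_t=I_t+\Phi(Y_t)$ is a square-integrable martingale with $d\langle M\rangle_t=\Gamma(Y_t)\,dt$, where $\Gamma=|\beta^*\nabla\Phi|^2$. If $\theta$ has an exponential tail, the inequalities of Doob and Hölder on unit intervals give $\sup_{t\le\theta}|M_t|\in L_{3/2}$. This justifies the uses of optional stopping below.

**Lemma 2.7.** *If $X_s$ is determined by $Y$ on $[s-1,s+m+2]$, then for $p\ge2$,*
$$
\Big\|\int_0^T(X_s-\mathbb EX_s)\,ds\Big\|_p\le C\sqrt{T(m+1)}\,\sup_s\|X_s\|_p .
$$

*Proof.* Put $L=m+4$. The claim is trivial if $T\le L$. Otherwise fix $u\in[0,L)$, let $\tilde X_j$ be $X_{u+jL}$ centred, and let $\mathcal A_j$ be generated by $Y$ up to time $u+jL+m+2$. Interpolating the spectral gap with the $L_\infty$ bound gives
$$
\|\mathbb E[\tilde X_j\mid\mathcal A_{j-i}]\|_p\le Ce^{-ci}\|\tilde X_j\|_p.
$$
Write $\tilde X_j=\sum_{i\ge0}\big(\mathbb E[\tilde X_j\mid\mathcal A_{j-i}]-\mathbb E[\tilde X_j\mid\mathcal A_{j-i-1}]\big)$ and apply Burkholder's inequality for each $i$. The sum of the $\tilde X_j$ with $0\le u+jL\le T$ then has norm at most $C\sqrt{T/L}\,\sup_s\|X_s\|_p$. Integrate over $u$. ∎

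Let $s_k^h(r)$ be the mean of (4) with the truncation "$\wedge T$" removed. By periodicity it does not depend on $T$. We write
$$
s_k(r)=s_k^0(r)=2\,\mathbb E\big[U_0I_{\theta^0_k(0)}\big],\qquad s_0=2\,\mathbb E[U_0I_\tau]>0 .
$$

**Lemma 2.8.** *For $h\le h_0$, $r\le R$ and $p\geq 2$,*
$$
\|D_{n,k}(\epsilon^2r)-s_k^h(r)\|_p\le C(k+1)^{3/2}\epsilon,\qquad |s_k^h(r)|\le C(k+1),\qquad |\mathbb ED_n-s_0^h|\le C\epsilon^2,
$$
*and $s_k^h(r)\to s_k(r)$ as $h\to0$. There is $\kappa\ge0$ such that $\epsilon^{-1}(D_n-s_0^h)$ converges in law to $\mathcal N(0,\kappa^2)$, with convergence of second moments, whenever $\epsilon\to0$ and $h\to0$. The case $h=0$ is included.*

*Proof.* Set
$$
w^h_{s,m}=2U_s^h\int_{s+m}^{s+m+1}U_t^h\,\mathbf 1\{t<\theta_k^h(s)\}\,dt .
$$
By Hölder's inequality and Lemma 2.6, its $L_p$ norm is at most $a_m=C\min(1,e^{C(k+1)-cm})$. The same holds with $|U^h|$ in place of $U^h$. Hence $|s_k^h|\le\sum_m a_m\le C(k+1)$.

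Removing the truncation changes (4) by at most $T^{-1}\sum_ma_m\min(T,m+1)$ in $L_p$. For $k=0$ this is $\mathcal O(\epsilon^2)$. In general, both this quantity and, by Lemma 2.7, the norm of the centred untruncated integral are at most
$$
CT^{-1/2}\sum_ma_m\sqrt{m+1}\le C(k+1)^{3/2}\epsilon .
$$

Next, $\sup_s\|w^h_{s,m}-w^0_{s,m}\|_2\to0$ as $h\to0$. Indeed, periodicity reduces the supremum to $s\in[0,h]$, where Lemma 2.5 and the $L_4$ bound apply. Dominated convergence in $m$ gives $s_k^h\to s_k$. Together with Lemma 2.7, it also gives
$$
\epsilon^{-1}\|(D_n-s_0^h)-(D_\infty-s_0)\|_2\to0 .
$$

It remains to treat $h=0$. For fixed $m_0$, the sequence $\int_j^{j+1}\sum_{m\le m_0}w^0_{s,m}\,ds$ is stationary, has all moments and is strongly mixing at an exponential rate. It therefore satisfies the central limit theorem with convergence of variances [6]. By Lemma 2.7, the normalised contribution of $m>m_0$ tends to zero in $L_2$ as $m_0\to\infty$, uniformly in $T$. ∎

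## 3. A toy example

The OU model shows which error can be expected in general. Take $f(y)=\sigma y$, $g(y)=-y$ and $\beta=1$, so that $\Phi(y)=\sigma y$.

**Theorem 3.1.** *In this model $\kappa^2=(8+4\log2)\sigma^4$. For all sufficiently small $\epsilon$ and $\delta/\epsilon^2$,*
$$
\|D_n-\sigma^2\|_2\ge c\big(\epsilon+\sqrt\delta/\epsilon\big).
$$

Theorem 4.1(b) gives the matching upper bound. In this regime, then, the error is $\mathcal O(\epsilon)$ exactly when $n\epsilon^4$ stays away from zero. The proof rests on two identities, which we state in the generality needed later.

**Lemma 3.2.** *Let $x$ be continuous, adapted and of bounded variation, let $\psi$ be a continuous semimartingale, and put $N=x+\psi$. Let $\gamma_t$ be the last zero of $\psi$ before $t$, or $0$ if there is none, and let $A_t=x_t-x_{\gamma_t}$. Then*
$$
2\int_0^tA\,dx=\langle N\rangle_t+2\int_0^t(A+\psi)\,dN-(2A\psi+\psi^2)\Big|_0^t. \tag{5}
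$$

*Proof.* The Azéma–Yor balayage formula [16, Theorem VI.4.2] states that $d(K_{\gamma}\psi)=K_\gamma\,d\psi$ for locally bounded predictable $K$. With $K=x$ it gives $d(A\psi)=\psi\,dx+A\,d\psi$. Add twice this to $d(\psi^2)=2\psi\,d\psi+d\langle N\rangle$ and substitute $d\psi=dN-dx$. ∎

**Lemma 3.3.** *Let Assumption 2.2 hold and $0<h\le h_0$. Let $\Psi$ be $\Phi$ minus any constant, and put*
$$
\chi_j=\mathbf 1\{\xi_j\xi_{j+1}<0\},\qquad \nu=\min\{j\ge1:\chi_j=1\},\qquad F_j=\xi_{j+1}+\Psi(Y_{(j+1)h}).
$$
*Then $h(s_0^h-\sigma^2)=-2\,\mathbb E[\xi_1F_\nu]$.*

*Proof.* By definition, $hs_0^h=\mathbb E[\xi_1^2+2\xi_1(\xi_2+\dots+\xi_\nu)]$. Stopping $M$ at $(\nu+1)h$ gives
$$
\mathbb E[\xi_1(\xi_2+\dots+\xi_\nu+F_\nu)]=\mathbb E[\xi_1\Psi(Y_h)].
$$
The martingale property also gives
$$
\mathbb E\xi_1^2=2\int_0^h\mathbb E\big[U_s(\Psi(Y_s)-\Psi(Y_h))\big]ds=h\sigma^2-2\,\mathbb E[\xi_1\Psi(Y_h)].
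$$
Combine the three equalities. ∎

*Proof of Theorem 3.1.* We may take $\sigma=1$. Apply (5) with $x=I$ and $\psi=Y$, so that $dN=dV$. The excursion intervals of $Y$ are the intervals of monotonicity of $I$, and hence
$$
T(D_\infty-1)=2\int_0^T(A+Y)\,dV-(2AY+Y^2)\Big|_0^T .
$$
By reversibility, $(A_t,Y_t)$ has the law of $(I_{\tau\wedge t},Y_0)$, which converges in every $L_p$. Since $I_\tau=Y_0+V_\tau$, Wald's identities give
$$
\kappa^2=4\,\mathbb E(2Y_0+V_\tau)^2=8+4\,\mathbb E\tau .
$$
By reflection, $\mathbb P(\tau>t)=\mathbb E\,\mathrm{sgn}(Y_0Y_t)=\frac2\pi\arcsin e^{-t}$. Its integral is $\mathbb E\tau=\log2$.

For the bias take $\Psi(y)=y$. Given $Y_{jh}=y$, we have $F_j=y+G$ and $\xi_{j+1}=ay+G'$. Here $a=1-e^{-h}$, and $(G,G')$ is centred Gaussian and independent of the past, with
$$
\varsigma^2=\operatorname{Var}G'=\int_0^h(1-e^{-u})^2du,\qquad b=\operatorname{Cov}(G,G')=\int_0^h(1-e^{-u})\,du .
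$$
Let $m(z)$ be the mean of a standard normal variable conditioned to exceed $z$. With $z=ay/\varsigma$,
$$
\mathbb E[F_j\mid Y_{jh}=y,\ \xi_{j+1}<0]=\frac\varsigma a\,z-\frac b\varsigma\,m(z).
$$
As $h\to0$, $\varsigma/a\sim\sqrt{h/3}$ and $b/\varsigma\sim\frac32\sqrt{h/3}$. Since $m$ is continuous and $m(z)>\max(z,0)$, we have $\inf_z(\frac54m(z)-z)>0$. So for small $h$ the conditional mean is at most $-c\sqrt h$, uniformly in $y$.

Multiply by $\xi_1\mathbf 1\{\xi_1,\dots,\xi_j>0>\xi_{j+1}\}$, sum over $j$, and use symmetry for the negative runs. This gives $-\mathbb E[\xi_1F_\nu]\ge c\sqrt h\,\mathbb E|\xi_1|\ge c'h^{3/2}$. By Lemmas 3.3 and 2.8, the bias is at least $c\sqrt h-C\epsilon^2$ and the standard deviation is at least $c\epsilon$. The bound follows. ∎

The order $\epsilon$ is the natural target for any estimator. If $g$ is replaced by $-(1+\epsilon)y$, the homogenized coefficient changes by order $\epsilon$, while the relative entropy of the two path laws on $[0,T]$ stays bounded by Girsanov's theorem. By Le Cam's two-point bound, no estimator has error $o(\epsilon)$ under both models.

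## 4. Main Result

We return to the general system (1). Its Dirichlet form is
$$
\mathcal E(u,v)=\tfrac12\int\beta^*\nabla u\cdot\beta^*\nabla v\;\rho\,dy,\qquad \mathcal F=\{u\in L_2(\rho)\cap H^1_{\rm loc}:\mathcal E(u)<\infty\},
$$
where $\mathcal E(u)=\mathcal E(u,u)$. By essential self-adjointness $C_c^\infty$ is dense in $\mathcal F$, so the form is regular. We have $\mathcal E(\Phi,v)=\langle f,v\rangle$ for $v\in\mathcal F$, and $\sigma^2=2\mathcal E(\Phi)$. Define
$$
Z=\overline{\{f>0\}}\cap\overline{\{f<0\}},\qquad \mathcal F_\pm=\{v\in\mathcal F:v=0\text{ a.e. on }\{\pm f<0\}\},\qquad\mathcal F_0=\mathcal F_++\mathcal F_- .
$$
The spaces $\mathcal F_+$ and $\mathcal F_-$ are orthogonal both in $L_2(\rho)$ and for $\mathcal E$. We assume no regularity of $Z$.

To control the sampling error we use a growth condition, which is void on the torus.

**(G)** $|\beta(y)|\le C(1+|y|)$ and $y\cdot g(y)\le C(1+|y|^2)$; $\rho$ has all moments; $f$ and $\nabla\Phi$ grow at most polynomially.

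**Theorem 4.1.** *Let Assumption 2.1 hold.*

**(a)** *We have*
$$
\lim_{\epsilon\to0}\lim_{n\to\infty}\mathbb ED_n=\sigma^2-2\inf_{v\in\mathcal F_0}\mathcal E(\Phi-v).
$$
*This limit equals $\sigma^2$ if and only if $\Phi$ is constant on $Z$.*

**(b)** *Suppose that $\Phi$ is constant on $Z$, and that Assumption 2.2 and (G) hold. Then, for $\delta\le h_0\epsilon^2$,*
$$
\|D_n-\sigma^2\|_2\le C\big(\epsilon+\sqrt\delta/\epsilon\big).
$$
*If $\epsilon\to0$ and $n\epsilon^4\to\infty$, then $\epsilon^{-1}(D_n-\sigma^2)$ converges in law to $\mathcal N(0,\kappa^2)$.*

**(c)** *Under Assumption 2.2, for all small $\epsilon$,*
$$
\limsup_{n\to\infty}\|\hat\sigma_n^2-\sigma^2\|_2\le
\begin{cases}
C\epsilon&\text{if $d=1$ and $Z$ is finite},\\
C\epsilon&\text{if $\Phi$ is constant on $Z$},\\
C\epsilon\log^4(1/\epsilon)&\text{in every case.}
\end{cases}
$$

The proof in [9] bounds $|P_tf|$ by $|f|$ at the position of a sign change, appealing to the contraction property. That property holds in $L_2(\rho)$ but not pointwise on $Z$, and this is where the deficit in (a) is lost.

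We use three standard facts about regular Dirichlet forms [2, Sections 4.3–4.4, Theorems 4.6.5 and 4.2.3]. Let $\tau_\pm$ be the hitting time of the open set $\{\pm f<0\}$.

- **(F1)** For $a>0$, the function $u_a^\pm(y)=\mathbb E_y\int_0^{\tau_\pm}e^{-at}U_t\,dt$ lies in $\mathcal F_\pm$. It satisfies $\mathcal E(u_a^\pm,v)+a\langle u_a^\pm,v\rangle=\langle f,v\rangle$ for all $v\in\mathcal F_\pm$.
- **(F2)** Under Assumption 2.2 the extended Dirichlet space equals $\mathcal F$. For quasi-continuous $\phi\in\mathcal F$, the expectation $\phi_\pm(y)=\mathbb E_y\phi(Y_{\tau_\pm})$ then converges absolutely almost everywhere, lies in $\mathcal F$, and is $\mathcal E$-orthogonal to $\mathcal F_\pm$.
- **(F3)** For $\psi\in L_2(\rho)$, the function $y\mapsto\mathbb E_y\psi(Y_r)$ is a quasi-continuous version of $P_r\psi\in\mathcal F$.

### The limit

*Proof of Theorem 4.1(a).* By Lemma 2.5 and the bound $D_n\le T^{-1}(\int_0^T|U|)^2$,
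$$
\lim_{n\to\infty}\mathbb ED_n=\frac2T\int_0^T\mathbb E[U_0I_{\tau\wedge t}]\,dt .
$$
Since $U_0U_t\ge0$ for $t<\tau$, this increases to $s_0=2\,\mathbb E[U_0I_\tau]$ as $T\to\infty$. By (F1) and orthogonality,
$$
\mathbb E\Big[U_0\int_0^\tau e^{-at}U_t\,dt\Big]=\langle f,u_a^++u_a^-\rangle=\sup_{v\in\mathcal F_0}\big\{2\langle f,v\rangle-\mathcal E(v)-a\|v\|_2^2\big\}.
$$
Both sides increase as $a\downarrow0$. The formula follows from $2\langle f,v\rangle-\mathcal E(v)=\mathcal E(\Phi)-\mathcal E(\Phi-v)$.

Suppose $\Phi=c$ on $Z$. The boundary of $\overline{\{\pm f>0\}}$ lies in $Z$, so the product of its indicator with $\Phi-c$ is locally Lipschitz and belongs to $\mathcal F_\pm$. Hence $\Phi-c\in\mathcal F_0$ and the infimum is zero.

Conversely, suppose $\mathcal E(\Phi-v_j^+-v_j^-)\to0$ with $v_j^\pm\in\mathcal F_\pm$. By orthogonality, both sequences $\nabla v_j^\pm$ converge locally in $L_2$. Each $v_j^\pm$ vanishes on a fixed open set, so the Poincaré inequality on large balls gives limits $v^\pm$ in $H^1_{\rm loc}$. Then $\Phi-c=v^++v^-$ for a constant $c$, and so
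$$
(\Phi-c)\mathbf 1_{\{f>0\}}=v^+\in H^1_{\rm loc}.
$$
If $\Phi(z)\ne c$ for some $z\in Z$, then $\mathbf 1_{\{f>0\}}$ is in $H^1$ on a ball around $z$. An indicator in $H^1$ of a ball is almost everywhere constant, which contradicts $z\in Z$. ∎

### The sampling error

*Proof of Theorem 4.1(b).* By Lemma 2.8 it suffices to show that $|s_0^h-\sigma^2|\le C\sqrt h$. In Lemma 3.3, choose $\Psi$ to vanish on $Z$. Put
$$
B_j=\xi_j+\Psi(Y_{(j-1)h}),\qquad \gamma=\max\{j<0:\chi_j=1\}.
$$
Decompose according to the value of $\nu$ and shift that index to $0$. Then stop the martingale of the reversed process at time $(\gamma-1)h$, noting that $\chi_0F_0$ depends only on $Y$ after time $-h$. These two steps give
$$
\mathbb E[\xi_1F_\nu]=\mathbb E\big[\chi_0F_0(\xi_{\gamma+1}+\dots+\xi_0)\big]=\mathbb E\big[\chi_0F_0(B_0-B_\gamma)\big].
$$
The same shift shows that $\mathbb E[\chi_0B_\gamma^2]=\mathbb E[\chi_0B_0^2]$, and by reversibility this equals $\mathbb E[\chi_0F_0^2]$. The Cauchy–Schwarz inequality yields
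$$
|s_0^h-\sigma^2|\le4h^{-1}\,\mathbb E[\chi_0F_0^2]. \tag{6}
$$

If $\chi_0=1$, then $Y$ visits $Z$ during $[-h,h]$. Let $\zeta$ be the first zero of $\Psi(Y)$ after time $0$, and put $t=2h$. On $\{\zeta\le t\}$ we have $\Psi(Y_t)=M_t-M_\zeta-(I_t-I_\zeta)$. By stationarity and Itô's isometry,
$$
\mathbb E[\chi_0F_0^2]\le Ct^2+C\int_0^t\mathbb E[\Gamma(Y_u);\zeta\le u]\,du\le Ct^2+Ct\,\mathbb E[\Gamma(Y_0);\zeta\le t], \tag{7}
$$
where the last step reverses time on $[0,u]$.

By (G) and Doob's inequality, $\mathbb E_y\sup_{u\le t}|\Psi(Y_u)-\Psi(y)|^2\le Ct\,w(y)$, where $w$ is a power of $1+|y|^2$ (and $w=1$ on the torus). Hence
$$
\mathbb P_y(\zeta\le t)\le Cw(y)\,\frac{t}{t+\Psi(y)^2}.
$$
Now take $v=w\arctan(\Psi/\sqrt t)$ in the identity $\mathcal E(\Psi,v)=\langle f,v\rangle$. We obtain
$$
\int w\,\Gamma\,\frac{\sqrt t}{t+\Psi^2}\,\rho\,dy\le C\int\big(|f|w+\sqrt\Gamma\,|\beta^*\nabla w|\big)\rho\,dy\le C .
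$$
Thus $\mathbb E[\Gamma(Y_0);\zeta\le t]\le C\sqrt t$, and (6) and (7) finish the proof. ∎

### The correction

We first describe how $s_k(r)$ approaches $\sigma^2$. Under Assumption 2.2, $\mathcal F$ modulo constants is a Hilbert space for $\mathcal E$. Let $H$ be the orthogonal projection onto $\mathcal F_0^\perp$, and let $K_r=HP_rH$. This operator is self-adjoint, with $0\le K_r\le e^{-\lambda r}$.

**Lemma 4.2.** *For all $k\ge0$ and $r>0$,*
$$
\sigma^2-s_k(r)=2\,\mathcal E(H\Phi,K_r^kH\Phi)\in\big[0,\sigma^2e^{-\lambda rk}\big].
$$
*If $d=1$ and $Z$ has $m$ points, then $H$ has rank at most $m-1$.*

*Proof.* For quasi-continuous $\phi\in\mathcal F$, the function $\phi^*(y)=\mathbb E_y\phi(Y_\tau)$ equals $\phi_++\phi_--\phi$ almost everywhere. Since $\phi-\phi_\pm\in\mathcal F_\pm$, we have $\phi-\phi^*\in\mathcal F_0$. By (F2), $\phi^*=\phi_\pm-(\phi-\phi_\mp)$ is orthogonal to $\mathcal F_\pm$. Therefore $\phi^*=H\phi$.

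Let $\psi_k(y)=\mathbb E_y\Phi(Y_{\theta_k^0(0)})$. The strong Markov property and (F3) give $\psi_0=H\Phi$ and $\psi_{k+1}=HP_r\psi_k$. The same recursion for $|\Phi|$ shows absolute convergence. Stopping $M$ now gives
$$
s_k(r)=2\langle f,\Phi-\psi_k\rangle=\sigma^2-2\,\mathcal E(\Phi,K_r^kH\Phi),
$$
which is the stated formula.

If $d=1$ and $Z$ is finite, every $v\in\mathcal F$ is continuous, and it belongs to $\mathcal F_0$ if it vanishes on $Z$. Modulo constants this imposes $m-1$ linear conditions. ∎

In the scalar case, then, $s_k-\sigma^2$ satisfies a linear recurrence whose order and coefficients are unknown. The next lemma shows that (3) does not need to identify them.

**Lemma 4.3.** *Suppose $\sigma^2\le\mathrm{TV}^2$ and $|\hat s-s|_*\le\eta$ for some sequence $s$. Then, for every filter $p$,*
$$
|\hat\sigma_n^2-\sigma^2|\le\Lambda^2/\alpha,\qquad\text{where }\ \Lambda=|p\star s-\sigma^2|_*+\|p\|(\eta+\alpha).
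$$

*Proof.* We have $|p\star\hat s-\sigma^2|_*\le\Lambda-\alpha\|p\|$, so the value of (3) at $(p,\sigma^2)$ is at most $\Lambda$. A minimiser $(q,\hat\sigma_n^2)$ therefore satisfies $|q\star\hat s-\hat\sigma_n^2|_*\le\Lambda$ and $\|q\|\le\Lambda/\alpha$. Filters commute and preserve constants, so
$$
\hat\sigma_n^2-\sigma^2=\big(q\star(p\star\hat s-\sigma^2)\big)_0-\big(p\star(q\star\hat s-\hat\sigma_n^2)\big)_0 .
$$
In absolute value this is at most $(\Lambda/\alpha)(\Lambda-\alpha\|p\|)+\|p\|\Lambda=\Lambda^2/\alpha$. ∎

*Proof of Theorem 4.1(c).* Let $\Omega_0$ be the event that $D_n/s_0$ and $\epsilon\mathrm{TV}/\mathbb E|U_0|$ both lie in $[\frac12,2]$. Since $\epsilon\mathrm{TV}=T^{-1}\int_0^T|U^h|$, Lemmas 2.7 and 2.8 give $\mathbb P(\Omega_0^c)\le C\epsilon^{12}$ for large $n$. Also $\|\hat\sigma_n^2\|_4\le\|\mathrm{TV}^2\|_4\le C\epsilon^{-2}$. Hence $\Omega_0^c$ contributes at most $C\epsilon$ to the $L_2$-error.

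On $\Omega_0$ we have $c\epsilon\le\alpha\le C\epsilon$, and $\sigma^2\le\mathrm{TV}^2$ for small $\epsilon$. Moreover, for a fixed $R$, the ratio $\hat r/\epsilon^2$ lies in the deterministic set
$$
\mathcal R=\{2^{-j}\epsilon^{-2}:j\ge0\}\cap[1/R,R],
$$
whose size is bounded. Put
$$
\eta=\max_{r\in\mathcal R}\ \sup_k\frac{|D_{n,k}(\epsilon^2r)-s_k(r)|}{(k+1)^2}.
$$
By Lemma 2.8, $|s^h(r)-s(r)|_*\to0$ as $h\to0$ for each $r\in\mathcal R$, and therefore
$$
\limsup_{n\to\infty}\mathbb E\eta^4\le C\epsilon^4\sum_k(k+1)^{-2}.
$$
Suppose that each $r\in\mathcal R$ admits a filter $p$ with $|p\star s(r)-\sigma^2|_*\le C\epsilon$ and $\|p\|\le Q$. Then Lemma 4.3 bounds the limiting $L_2$-error by $CQ^2\epsilon$. Lemma 4.2 supplies such filters.

- If $\Phi$ is constant on $Z$, then $H\Phi=0$. Take the unit mass at $0$, so that $Q=1$.
- If $d=1$ and $Z$ has $m$ points, let $\mu_i\in[0,e^{-\lambda/R}]$ be the eigenvalues of $K_r$ on the range of $H$. Define $p$ by
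$$
\sum_jp_jz^j=\prod_i\frac{z-\mu_i}{1-\mu_i}.
$$
Then $p\star s(r)=\sigma^2$, and we may take $Q=m^2\big(2/(1-e^{-\lambda/R})\big)^{m-1}$.
- In general, take the unit mass at $\lceil R\lambda^{-1}\log(1/\epsilon)\rceil$, so that $Q\le C\log^2(1/\epsilon)$. ∎

## 5. State-dependent coefficients

We now allow a drift and let the slow variable act on the fast one. For $(x,y)\in\mathbb R^2$, consider
$$
dx^\epsilon=\Big(\frac1\epsilon f+b\Big)(x^\epsilon,y^\epsilon)\,dt,\qquad dy^\epsilon=\frac1{\epsilon^2}g(x^\epsilon,y^\epsilon)\,dt+\frac1\epsilon\beta(x^\epsilon,y^\epsilon)\,dV .
$$
Let $\mathcal L_x$ and $\rho_x$ be the generator and invariant density of the fast equation with $x$ frozen and $\epsilon=1$. Let $\mathcal P$ be the class of smooth functions which, together with each derivative, are bounded by a polynomial in $y$, uniformly in $x$.

**Assumption 5.1.**

1. $f,b,g,\beta\in\mathcal P$, $\ 0<c\le\beta\le C$, $\ yg\le C-cy^2$, and $\int f(x,y)\rho_x(y)\,dy=0$.
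2. The initial value $x_0$ is fixed, and $y_0$ has a fixed law with all moments.
3. For all small $\epsilon\ge0$, the function $f+\epsilon b$ has the sign of $y-z_\epsilon(x)$, where $z_\epsilon\in C^1$ and $|z_\epsilon|+|z_\epsilon'|\le R$.

The last condition holds, for instance, if $\partial_yf\ge c$ and $\partial_yb$ is bounded. Stationarity is not required. With $\mathcal L_x\Phi=-f$ and $\Gamma=(\beta\,\partial_y\Phi)^2$, the homogenized diffusion coefficient is $\Sigma^2(x)=\int\Gamma\rho_x\,dy$ (see [7, 13]).

**Theorem 5.2.** *Under Assumption 5.1, for small $\epsilon$,*
$$
\lim_{n\to\infty}\Big\|D_n-\int_0^1\Sigma^2(x_t^\epsilon)\,dt\Big\|_2\le C\epsilon .
$$

*Proof.* Since $\mathcal L_xy^{2p}\le C-cy^{2p}$, all moments of $y^\epsilon_t$ are bounded uniformly in $t$ and $\epsilon$.

*Poisson problems.* Put $S(x,y)=\int_0^y2g\beta^{-2}$. For centred $\phi\in\mathcal P$, the equation $\mathcal L_xu=-\phi$ with $u(x,0)=0$ is solved by
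$$
\partial_yu=\int_y^\infty\frac{2\phi}{\beta^2}(x,z)\,e^{S(x,z)-S(x,y)}dz=-\int_{-\infty}^y\frac{2\phi}{\beta^2}(x,z)\,e^{S(x,z)-S(x,y)}dz .
$$
The exponential is at most $Ce^{-|z-y|}$ when $0\le y\le z$ or $z\le y\le0$. Hence $u\in\mathcal P$.

For $\phi=f$, the single sign change shows that $\partial_y\Phi>0$. For $\phi=\Gamma-\Sigma^2$, Itô's formula applied to $\epsilon^2u$ gives
$$
\Big\|\int_0^1(\Gamma-\Sigma^2)(x^\epsilon_t,y^\epsilon_t)\,dt\Big\|_2\le C\epsilon. \tag{8}
$$

*The decomposition.* Let $\Psi(x,y)=\Phi(x,y)-\Phi(x,z_\epsilon(x))$ and $\psi_t=\epsilon\Psi(x_t^\epsilon,y_t^\epsilon)$. Both $\psi$ and $\dot x^\epsilon$ have the sign of $y^\epsilon-z_\epsilon(x^\epsilon)$. After localisation, a change of measure and a time change, this last process is a Brownian motion. So its zeros form a null set, and it takes both signs near each of them.

The pathwise argument of Lemma 2.5 now gives $D_n\to2\int_0^1A\,dx^\epsilon$, with $A$ as in Lemma 3.2. The convergence holds in $L_2$, because $D_n\le(\int_0^1|\dot x^\epsilon|)^2$. For $N=x^\epsilon+\psi$, Itô's formula gives
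$$
dN=\big(b+(f+\epsilon b)\,\partial_x\Psi\big)dt+\beta\,\partial_y\Phi\,dV .
$$
These coefficients have bounded moments, and $\|\psi_t\|_4\le C\epsilon$. By (5) and (8), it remains to show that $\|A_t\|_4\le C\epsilon$.

*Length of the runs.* While $\psi$ has no zero, either $y^\epsilon>-R$ throughout or $y^\epsilon<R$ throughout. For $y\ge-R$, let $W(y)=K_1+y-K_2e^{-Ky}$. Then
$$
\mathcal L_xW=g-K_2Ke^{-Ky}\big(\tfrac12\beta^2K-g\big).
$$
On this half-line $g\le C-cy$. Choose $K$ so that the bracket is at least $1$. Then choose $K_2$ so that $\mathcal L_xW\le-c(1+|y|)$, and $K_1$ so that $W\ge1$. It follows that $\mathcal L_xW\le-cW$.

Thus $e^{ct/\epsilon^2}W(y^\epsilon_t)$ is a supermartingale from any given time until $y^\epsilon$ leaves the half-line. With the mirror argument for $y<R$, we get $\mathbb P(\gamma_t<s)\le Ce^{-c(t-s)/\epsilon^2}$. Hence
$$
\|A_t\|_4\le\int_0^t\|\dot x_s^\epsilon\|_8\;\mathbb P(\gamma_t<s)^{1/8}\,ds\le C\epsilon. \qquad∎
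$$

## 6. Examples and numerical results

**Example 6.1.** Let $Y^1,Y^2$ be independent OU processes with unit variance and rates $1$ and $\mu\ne1$, and let $f=y_1+y_2$. Then $\Phi=y_1+y_2/\mu$ is not constant on the line $Z=\{y_1+y_2=0\}$. The model satisfies the hypotheses of [9], yet by Theorem 4.1(a) the ExtQV underestimates $\sigma^2$ in the limit.

**Example 6.2.** Let $\mathcal L=\partial_y^2-y\partial_y$ and $f=y^2+y-1$. Then $\Phi=(f+y)/2$, $\sigma^2=4$, and $Z$ consists of the points $z_\pm=(-1\pm\sqrt5)/2$. The infimum in Theorem 4.1(a) is attained when $\Phi-v$ is $\mathcal L$-harmonic on $[z_-,z_+]$ and constant on each side of it. With $\rho$ the standard normal density, the ExtQV therefore converges to
$$
4-\frac52\Big(\int_{z_-}^{z_+}\frac{dy}{\rho(y)}\Big)^{-1}\approx3.70 .
$$
The corrected estimator converges to $4$ at rate $\epsilon$.

**Example 6.3.** The simulations in [9] could not reveal this bias.

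- For $f$ proportional to $y$ or $y^3$, the set $Z$ is a single point.
- For $f$ proportional to $1-y^2$, we have $\Phi=f/2$, which vanishes on $Z$.
- In the sine model on the circle, $\Phi$ is odd and so vanishes on $Z=\{0,\pi\}$.

Theorem 4.1(b) applies to all of these. The remaining example of [9], with drift $\sin x$, is covered by Theorem 5.2.

For the OU model with $\sigma=1$, Theorem 3.1 gives an asymptotic mean square error of about $10.77\,\epsilon^2$. This is $0.0269$ at $\epsilon=0.05$ and $0.1077$ at $\epsilon=0.1$. The simulated values reported in [9] for $n=10^7$ are $0.0261$ and $0.1008$.

## References

[1] P. R. Alonso-Martin, *Statistical inference for homogenization limits driven by Wiener or Hermite processes*, arXiv:2604.27242.

[2] M. Fukushima, Y. Oshima and M. Takeda, *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed., de Gruyter, 2011.

[3] G. Garegnani and A. Zanoni, *Robust estimation of effective diffusions from multiscale data*, arXiv:2109.03132.

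[4] P. W. Glynn and D. L. Iglehart, *A joint central limit theorem for the sample mean and regenerative variance estimator*, Ann. Oper. Res. 8 (1987).

[5] Z. Harchaoui, A. Juditsky, A. Nemirovski and D. Ostrovskii, *Adaptive denoising of signals with local shift-invariant structure*, arXiv:1806.04028. See also [10].

[6] I. A. Ibragimov, *Some limit theorems for stationary processes*, Theory Probab. Appl. 7 (1962).

[7] G. A. Pavliotis and A. M. Stuart, *Multiscale Methods: Averaging and Homogenization*, Springer, 2008.

[8] F. Lindner, A. Schmeißer, F. Trolldenier and R. Wegener, *Data-driven subsampling rates for diffusion parameter estimation of SDEs*, arXiv:2606.13615.

[9] T. Manikas and A. Papavasiliou, *Diffusion parameter estimation for the homogenized equation*, arXiv:1807.00915, version of July 2018.

[10] A. Nemirovski, *Topics in non-parametric statistics*, Lecture Notes in Math. 1738, Springer, 2000.

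[11] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, 2006.

[12] A. Papavasiliou, *Coarse-grained modeling of multiscale diffusions: the p-variation estimates*, arXiv:1002.3241.

[13] E. Pardoux and A. Yu. Veretennikov, *On Poisson equation and diffusion approximation 2*, Ann. Probab. 31 (2003).

[14] G. A. Pavliotis and A. M. Stuart, *Parameter estimation for multiscale diffusions*, J. Stat. Phys. 127 (2007).

[15] D. N. Politis, *Adaptive bandwidth choice*, J. Nonparametr. Stat. 15 (2003).

[16] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.

[17] D. Scieur, A. d'Aspremont and F. Bach, *Regularized nonlinear acceleration*, Advances in Neural Information Processing Systems 29 (2016).

[18] D. Shanks, *Non-linear transformations of divergent and slowly convergent sequences*, J. Math. and Phys. 34 (1955).

[19] D. Siegmund, *Corrected diffusion approximations in certain random walk problems*, Adv. Appl. Probab. 11 (1979).
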